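# On the Optimality of Projective Measurements in Quantum Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The measured relative entropy and its Rényi versions are attained by projective measurements because they have variational expressions that are operator concave in a single observable. We show that, with one exception, this is the only way in which projective measurements can always be optimal. Consider a Bayesian decision problem with finitely many hypotheses, an arbitrary set of actions, and a finite value at every strictly positive prior. We prove that projective measurements match general positive operator valued measures, for all priors and all finite-dimensional states, if and only if the value is generated by one of two kinds of action sets. These are a curve of actions whose payoffs are all operator concave in a common parameter, and an ellipse of actions, as in phase estimation with a cosine payoff. It follows that general measurements give a strict advantage, for suitable states and prior, in every finite problem with three or more essential actions and in every smooth problem with a two-parameter family of optimal actions. We also determine the compact convex sets whose minimal matrix convex hull has only commuting extreme points.

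## I. Measured Value of a Decision Problem

Many quantities in quantum information are obtained by optimizing a classical figure of merit over measurements. A basic question about any of them is whether an orthonormal basis does as well as a general positive operator valued measure (POVM). We study this question for all Bayesian figures of merit with finitely many hypotheses.

Fix $k$ hypotheses and let $\mathcal K=(0,\infty)^k$. An action is described by its payoff vector $x\in\mathbb R^k$. A set of actions has the *value function* $h(p)=\sup_x p\cdot x$, which we assume to be finite on $\mathcal K$. Every convex, positively homogeneous function $h:\mathcal K\to\mathbb R$ arises in this way, from the closed convex set
$$C=\{x\in\mathbb R^k:\ p\cdot x\le h(p)\text{ for all }p\in\mathcal K\}.$$
The maximizers of $p\cdot x$ on $C$ form the compact set $\partial h(p)$. We call $\Gamma=\bigcup_{p\in\mathcal K}\partial h(p)$ the set of *Bayes actions*.

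A *model* is a tuple $\rho=(\rho_1,\dots,\rho_k)$ of positive definite operators on $\mathbb C^d$. Up to normalization, these are states weighted by a prior. We write $x\cdot\rho=\sum_\theta x_\theta\rho_\theta$, and we read $\operatorname{tr}[M\rho]$ and $\langle v,\rho v\rangle$ as vectors in $\mathbb R^k$. The *measured value* and the *projectively measured value* are
$$Q^{\mathbb M}(\rho)=\sup_{\{M_j\}}\sum_j h\big(\operatorname{tr}[M_j\rho]\big),\qquad Q^{\mathbb P}(\rho)=\max_{\{e_j\}}\sum_{j=1}^d h\big(\langle e_j,\rho e_j\rangle\big),\tag{1}$$
where we optimize over finite POVMs and over orthonormal bases of $\mathbb C^d$, respectively. We call $h$ **projective** if the two values agree for every $d$ and every model. Equality then extends to positive semidefinite tuples, since both sides are suprema of linear functionals and hence limits along $\rho+\varepsilon 1$.

Several projective value functions are known. Helstrom treated two actions [1], and Personick treated the mean square error of a scalar parameter [2]. Berta, Fawzi and Tomamichel [3] treated the relative entropy and the Rényi divergences, by combining a variational expression with the operator Jensen inequality. For $f$-divergences, where $k=2$, sufficient conditions of this type were given by Matsumoto [4], Hiai [5, Thm. 5.8], and Fang, Fawzi and Fawzi [6]. Shor's conjecture on the accessible information of two states, proved recently [7, 8], is another instance. In the other direction, Wang et al. [9] give an operator convex $f$ for which projective measurements do not suffice, which answers a question of Hiai and Mosonyi [10].

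The next lemma records two sufficient conditions. The first is the argument of [3, 4, 6], written for $k$ hypotheses. The second is known from phase estimation [11].

**Lemma 1.** *The function $h$ is projective in each of the following cases.*

**(a)** *There are an interval $J$ and operator concave functions $g_1,\dots,g_k$ on $J$ with $h(p)=\sup_{s\in J}p\cdot g(s)$. In this case*
$$Q^{\mathbb M}(\rho)=\sup_{\omega=\omega^*,\ \operatorname{spec}\omega\subset J}\ \sum_\theta\operatorname{tr}[\rho_\theta\, g_\theta(\omega)].\tag{2}$$

**(b)** *There are $b\in\mathbb R^k$ and $c\in\mathbb C^k$ with $h(p)=p\cdot b+|p\cdot c|$. In this case*
$$Q^{\mathbb M}(\rho)=\operatorname{tr}[b\cdot\rho]+\|c\cdot\rho\|_1.\tag{3}$$

*Proof.* In case (a), attach $s_j\in J$ to outcome $j$ and put $\omega=\sum_js_jM_j$. The operator Jensen inequality [12] gives $\sum_jg_\theta(s_j)M_j\le g_\theta(\omega)$, so an eigenbasis of $\omega$ does at least as well.

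In case (b), the actions are $b+\operatorname{Re}(zc)$ with $|z|\le1$. The payoff is $\operatorname{tr}[b\cdot\rho]+\operatorname{Re}\operatorname{tr}[T\,c\cdot\rho]$, where $T=\sum_jz_jM_j$ is a contraction. The maximum over contractions is attained by a unitary, and we measure in its eigenbasis. ∎

Our main result is that this list is complete.

**Theorem 2.** *A convex, positively homogeneous function $h:(0,\infty)^k\to\mathbb R$ is projective if and only if it has the form* (a) *or* (b). *More precisely, let $h$ be projective and not linear.*

1. *If $h$ is not everywhere differentiable, then $\Gamma$ is a segment or a filled ellipse, and* (b) *holds.*
2. *If $h$ is differentiable, then $\Gamma$ is a simple curve, and* (a) *holds with $g$ a parametrization of $\Gamma$ without its endpoints.*

A filled ellipse requires $k\ge3$. It is a true exception, because in case (a) the set $\Gamma$ lies in the closure of the curve $g(J)$.

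Section II proves part 1. Section III shows that in the differentiable case $\Gamma$ is an analytic curve. Section IV constructs the parameter $s$ from a Riemann map of the complexified curve, and Section V gives applications.

## II. Structure of Optimal Measurements

### A. Contact Vectors

A *strategy* is a POVM $\{M_j\}$ with an action $x_j\in C$ for each outcome, where outcomes with equal actions are merged. Its payoff is $\sum_j\operatorname{tr}[M_j\,x_j\cdot\rho]$.

We call $L(x)=Y-x\cdot\rho$ a *pencil* if $\rho$ is a model and $L(x)\ge0$ for all $x\in C$. For $v\ne0$, the function $\langle v,L(x)v\rangle$ is minimized on $C$ exactly at $\partial h(\langle v,\rho v\rangle)$. Hence it suffices to check positivity on $\Gamma$. For the same reason, the *contact set*
$$Z=\{x\in C:\ker L(x)\neq0\}$$
is a compact subset of $\Gamma$. Non-zero elements of the kernels are *contact vectors*.

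A pencil is *simple* if no vector is a contact vector at two different points. In that case all points of $Z$ are extreme points of $C$.

We use the standard duality of quantum decision theory [13, 14]. The supremum of the payoff under the constraint $\sum_jM_j=T$ is concave and homogeneous in $T\geq 0$. A supergradient $Y$ at $T=1$ therefore gives a *dual pencil* with $\operatorname{tr}Y=Q^{\mathbb M}(\rho)$. A strategy is optimal exactly when $L(x_j)M_j=0$ for all $j$. If the kernels of $L$ are linearly independent, this condition and $\sum_jM_j=1$ determine the optimal strategy uniquely.

**Lemma 3.** *Let $h$ be projective and let $L$ be a simple pencil. Suppose that $k=2$, or that $Z$ is disjoint from $\partial h(p)$ for some $p\in\mathcal K$. Then the spaces $\ker L(x)$, $x\in Z$, are linearly independent.*

*Proof.* Suppose not.

*Reduction.* Let $n\ge2$ be minimal such that some $n+1$ contact vectors at distinct points are dependent. Compress $L$ to their span, which we identify with $\mathbb C^n$. Since $L\geq0$ on $C$, contact vectors of the compression are contact vectors of $L$. So any $n$ contact vectors at distinct points now form a basis. Moreover, every non-zero kernel is one-dimensional, since a larger one would meet the span of $n-1$ contact vectors at other points.

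*A function with two zeros.* We construct $\chi\ge0$ on $Z$ with exactly two zeros, $x_0$ and $x_n$.

If $k=2$, then $Z$ consists of extreme points on a concave graph. We take an affine function $\chi=\alpha$ that vanishes on the chord between the two outermost points of $Z$.

Otherwise, use upper semicontinuity of $\partial h$ to move $p$ to a point of differentiability, with $x_*=\nabla h(p)\notin Z$. On $C$, the function $\ell(x)=h(p)-p\cdot x$ is non-negative and vanishes only at $x_*$. The map $x\mapsto(x-x_*)/\ell(x)$ is injective on $Z$, because the points of $Z$ are extreme. The linear functional along a diameter of its image has a unique maximum and a unique minimum there. After centering and rescaling, we obtain an affine function $\beta$ with $\beta(x_*)=0$ and $|\beta|\le\ell$ on $Z$, with equality at exactly two points. Put $\alpha=\ell$ and $\chi=\alpha-\beta^2/\ell$.

*Perturbation.* Choose further points $x_1,\dots,x_{n-1}\in Z$ and contact vectors $v_i$ at $x_i$. After a congruence we may assume $\sum_{i=0}^nv_iv_i^*=1$. Let $w\ne0$ be orthogonal to $v_1,\dots,v_{n-1}$. It is not orthogonal to a contact vector at any other point. On $\mathbb C^n\oplus\mathbb C$ define
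$$L_\varepsilon(x)=\begin{pmatrix}L(x)+\varepsilon^2\alpha(x)\,ww^*&\varepsilon\beta(x)\,w\\ \varepsilon\beta(x)\,w^*&\ell(x)\end{pmatrix}.$$
For $k=2$, omit the second summand here and below. For small $\varepsilon$, the linear part of $-L_\varepsilon$ is a model. Where $\ell>0$ we have
$$\langle f\oplus z,L_\varepsilon(f\oplus z)\rangle=\langle f,Lf\rangle+\varepsilon^2\chi\,|\langle w,f\rangle|^2+\ell\,\big|z+\varepsilon\beta\langle w,f\rangle/\ell\big|^2.\tag{4}$$

This form vanishes on the vector $v_i\oplus\big(-\varepsilon\beta(x_i)\langle w,v_i\rangle/\ell(x_i)\big)$ at the action $x_i$. The form of $L_\varepsilon(x_*)$ vanishes on $0\oplus1$. The rank-one operators of all these vectors sum to some $T_\varepsilon$, and $T_\varepsilon\to1$.

Apply projectivity to $T_\varepsilon^{1/2}L_\varepsilon T_\varepsilon^{1/2}$. We obtain a basis $e_j=f_j\oplus z_j$ with $\sum_je_je_j^*=T_\varepsilon$, and uniformly bounded actions $y_j\in\Gamma$, such that
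$$\sum_j\langle e_j,L_\varepsilon(y_j)e_j\rangle\le0.\tag{5}$$
Along a subsequence $\varepsilon\to0$, the $e_j$ converge to an orthonormal basis of contact vectors of $L\oplus\ell$. Thus $n$ of the limits lie in $\mathbb C^n$ and have actions in $Z$, while the last one has action $x_*$.

Since $L(x_*)>0$, the last term of (5) is at least $c\|f_j\|^2-c'\varepsilon|\beta(y_j)|\,\|f_j\|$ with $c,c'>0$. This is at least $-o(\varepsilon^2)$, because $\beta(x_*)=0$. For the other terms we use (4). Dividing by $\varepsilon^2$, we find in the limit
$$\sum_{j=1}^n\chi(y_j)\,|\langle w,f_j\rangle|^2\le0.$$
So each $f_j$ is proportional to one of $v_0,\dots,v_n$, and $n$ of these vectors are mutually orthogonal. By $\sum_iv_iv_i^*=1$, the remaining vector is proportional to one of them. This contradicts simplicity. ∎

### B. Non-Differentiable Value Functions

**Lemma 4.** *Let $h$ be projective and suppose that $F=\partial h(p)$ has more than one point. Then $h(q)=\max_{x\in F}q\cdot x$ for all $q\in\mathcal K$.*

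*Proof.* Otherwise strict inequality holds on an open set of $q$, and we can choose such a $q$ that is non-constant on $F$. Restrict $h$ to the cone generated by $p-\delta_1q$ and $q-\delta_1p$, with $\delta_1>0$ small. The restriction is projective. We may therefore assume that $k=2$, that $F$ is a non-degenerate segment, and that $F\cap\partial h(q)=\emptyset$.

Consider the qubit models, written with vector entries,
$$\rho=\begin{pmatrix}p+\delta q&\varepsilon p\\ \varepsilon p&q\end{pmatrix},\qquad|\delta|\le\delta_0.$$
Here $\delta_0<1$ is so small that $\partial h(p+\delta q)$ misses $\partial h(q)$. For $\varepsilon=0$, the diagonal dual pencil shows that only the standard basis is optimal.

Fix a small $\varepsilon\ne0$. The two components of $\rho$ then do not commute, and every optimal basis $e_1,e_2$ is close to the standard one. Write $\langle e_1,\rho e_1\rangle=\alpha p+\delta'q$. Then $\alpha>0$, and $\delta'$ has the sign of $\delta$ at $\delta=\pm\delta_0$.

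We claim that the dual pencil is simple. It does not vanish at a point of $C$, since every basis would then be optimal. Suppose that $L(x)v=L(x')v=0$ with $x\ne x'$, and choose $v'\neq0$ with $\langle v',(\rho_1+\rho_2)v\rangle=0$. The whole pencil is then diagonal as a form in the basis $v,v'$. Its only contact vectors are thus multiples of $v$ and $v'$. An optimal orthonormal basis consists of contact vectors, so it diagonalizes $\rho$, which is impossible.

By Lemma 3 the optimal basis is unique, and hence continuous in $\delta$. So $\delta'=0$ for some $\delta$. But then $e_1$ is a contact vector at every point of $F$, which contradicts simplicity. ∎

**Proposition 5.** *If $h$ is projective and not everywhere differentiable, then $\Gamma$ is a segment or a filled ellipse.*

*Proof.* By Lemma 4, $\Gamma=F=\partial h(p)$ for some $p$. Assume $\dim F\ge2$. Every proper exposed face of $F$ equals $\partial h(q)$ for some $q$ near $p$. By Lemma 4 again, such a face is a single point.

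Map the affine hull of $F$ onto $\mathbb R^2$ by an affine map $A$, chosen so that the ellipse of least area containing $A(F)$ is the unit disc. This ellipse touches $A(F)$ in at least three points [15]. Extend $A$ to $\mathbb R^k$. For large $c$,
$$L(x)=\begin{pmatrix}1-A_1(x)&-A_2(x)\\-A_2(x)&1+A_1(x)\end{pmatrix}+c\,\big(h(p)-p\cdot x\big)1$$
is a pencil with contact set $\{x\in F:|A(x)|=1\}$. It is simple, because each point of the unit circle has at most one preimage in $F$. Its kernels are dependent, since there are at least three of them.

By Lemma 3, the contact set contains the whole relative boundary of $F$. So $A$ maps this boundary injectively into the unit circle. This forces $\dim F=2$, and $A(F)$ is the unit disc. ∎

This proves part 1 of Theorem 2.

### C. Differentiable Value Functions

From here to the end of Section IV, $h$ is projective, differentiable and not linear. Then $\nabla h$ is continuous, $\Gamma=\nabla h(\mathcal K)$ is connected, and every pencil is simple.

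**Lemma 6.** *The kernels of every pencil are linearly independent. In particular, every model has a unique optimal strategy.*

*Proof.* Suppose not, and compress to $\mathbb C^n$ as in the proof of Lemma 3. By that lemma, the contact set of the compression is all of $\Gamma$. So $K=\operatorname{conv}\Gamma$ is compact.

No $p\in\mathcal K$ is constant on $K$. By separation there is $u\ne0$ parallel to $K$ with $p\cdot u\ge0$ for all $p\in\mathcal K$. A ray in direction $-u$ from a relative interior point leaves $K$ at some point $x$. This point is not the unique maximizer of any $p\in\mathcal K$, so $x\notin\Gamma$. A non-constant affine function $\ell\ge0$ on $K$ with $\ell(x)=0$ therefore vanishes at two points of $\Gamma$.

Choose $n-1$ further points of $\Gamma$, and $w\ne0$ orthogonal to their contact vectors. For small $\varepsilon>0$, the function $L+\varepsilon\ell\,ww^*$ is a pencil. Its contact set consists of these $n-1$ points and the zeros of $\ell$ in $\Gamma$. It has at least $n+1$ elements, and it is a proper subset of the connected set $\Gamma$. This contradicts Lemma 3. ∎

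Given a model and an orthonormal basis, let $\rho_{ij}=\langle e_i,\rho e_j\rangle\in\mathbb C^k$ and $x_i=\nabla h(\rho_{ii})$. We call the basis *stationary* if the $x_i$ are distinct and
$$(x_i-x_j)\cdot\rho_{ij}=0\qquad\text{for all }i\ne j.\tag{6}$$
An optimal basis with distinct actions is stationary, since $L(x_i)e_i=0$ for all $i$. The converse also holds. (For $f$-divergences already known to have a concave variational expression, the landscape of projective measurements is studied in [16].)

**Proposition 7.** *Every stationary basis is optimal.*

*Proof.* Consider pairs of a model and a stationary ordered basis, taken up to phases. They form a topological manifold of dimension
$$(d^2-d)+kd+(k-1)(d^2-d)=kd^2.$$
Indeed, we choose the basis, then the diagonal entries, and then each off-diagonal entry in a continuously varying complex hyperplane.

The optimal pairs form a closed subset. This subset is also open. Near an optimal pair, Lemma 6 and compactness show that each model has a unique optimal basis, which has distinct actions and varies continuously. This gives a continuous injection from an open subset of $\mathbb R^{kd^2}$ into the manifold. Its image is open by invariance of domain.

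Finally, scaling the off-diagonal entries to zero connects any pair to one with a diagonal model. That pair is optimal, with $Y=\operatorname{diag}(h(\rho_{ii}))$. ∎

## III. The Curve of Bayes Actions

### A. A Hilbert Space Representation

Subtracting a linear function from $h$ translates $C$. We may thus move any chosen *base point* of $\Gamma$ to the origin.

**Lemma 8.** *Let $0\in\Gamma$. There are a real Hilbert space $E=\bigoplus_\theta E_\theta$ and vectors $\Phi_x\in E$, for $x\in\Gamma$, such that the bilinear map $B(\Phi,\Phi')=(\langle\Phi^\theta,\Phi'^\theta\rangle)_\theta\in\mathbb R^k$ satisfies*
$$B(\Phi_x,\Phi_{x'})\in x+\mathbb R\,(x-x')\qquad\text{for }x\ne x',\tag{7}$$
$$p\cdot B(\Phi_x,\Phi_x)\le p\cdot x\qquad\text{for }x=\nabla h(p).\tag{8}$$

In case (a) with $g(0)=0$, one may take the kernel $\big(s'g(s)-sg(s')\big)/(s'-s)$. Its positivity is Kraus' criterion for operator concavity [17]. The lemma is a form of that criterion which does not refer to a parameter.

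*Proof.* Take distinct $x_1,\dots,x_d\in\Gamma$. Let $\mathcal S$ be the convex cone of $k$-tuples of real symmetric matrices that satisfy (6) and have $\rho_{ii}$ in the closure of $(\nabla h)^{-1}(x_i)$.

If $\rho\in\mathcal S$ is positive definite, the standard basis is optimal by Proposition 7. The dual pencil then has $Y_{ij}=x_j\cdot\rho_{ij}$ and $Y=L(0)\ge0$. In particular, $\sum_{ij}x_j\cdot\rho_{ij}\ge0$.

The cone $\mathcal S$ contains positive definite tuples. By conic duality, there is a tuple $B$ of positive semidefinite matrices with $\sum_{ij}(x_j-B_{ij})\cdot\rho_{ij}\ge0$ on all of $\mathcal S$. This gives (7) and (8) for the chosen points.

Condition (8) bounds the entries independently of the finite set. Tychonoff's theorem therefore yields positive semidefinite kernels on all of $\Gamma$, and we take their Gram vectors. ∎

**Proposition 9.** *For compact convex $\Delta\subset\mathcal K$, the set $\Gamma_\Delta=\nabla h(\Delta)$ is a point or a $C^1$ arc. At $x\ne0$, the vector $v(x)=x-B(\Phi_x,\Phi_x)$ is non-zero and tangent to it.*

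*Proof.* We first show that $\Phi$ is continuous on $\Gamma_\Delta$. Let $x=\nabla h(p)$ and $x'=\nabla h(p')$ be distinct, and choose $p_0\in[p,p']$ orthogonal to $x-x'$. By (7) and (8),
$$p_0\cdot B(\Phi_x-\Phi_{x'},\Phi_x-\Phi_{x'})=-p_0\cdot v(x)-p_0\cdot v(x')\le|p-p'|\,\big(|v(x)|+|v(x')|\big).$$
So $\Phi\circ\nabla h$ is continuous on $\Delta$. By compactness, $\Phi$ is continuous on $\Gamma_\Delta$.

If $v(x)=0$, then $x\ge0$ coordinatewise. Since $0$ is a Bayes action, this forces $x=0$.

Now let distinct points $x',x''\in\Gamma_\Delta$ tend to $x\ne0$. By (7), the chord $x'-x''$ is parallel to $x'-B(\Phi_{x'},\Phi_{x''})$, which tends to $v(x)$. So near $x$ the set $\Gamma_\Delta$ is a graph over a subset of the line $\mathbb Rv(x)$, with convergent difference quotients. It is connected and locally connected, being a continuous image of $\Delta$. Hence it is locally a $C^1$ arc. A second base point covers $x=0$.

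It remains to exclude a closed curve. In that case $\nabla h|_\Delta$ would lift to the universal cover $\mathbb R$. The lift would be constant on the fibers of $\nabla h$, which are convex. It would then descend to a lift of the identity of the circle, which does not exist. ∎

Thus $\Gamma$ is an increasing union of compact arcs.

### B. Analyticity

For $p\in\mathcal K$, let $D_p$ act on $E_\theta$ as multiplication by $p_\theta$. Given $p,q\in\mathcal K$, write
$$a=p\cdot x,\qquad y=-q\cdot x,\qquad S=aD_q+yD_p.$$
For two points of $\Gamma$, condition (7) gives $\langle\Phi',(S-S')\Phi\rangle=ya'-ay'$. So the real vectors $u=(\Phi,a)$ and $w=(S\Phi,-y)$ satisfy $\langle u',w\rangle=\langle w',u\rangle$. The assignment $w-\mathrm iu\mapsto w+\mathrm iu$ is therefore isometric. It extends to a contraction $W$ on $E_{\mathbb C}\oplus\mathbb C$ with
$$W(w-\mathrm iu)=w+\mathrm iu.\tag{9}$$

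The next lemma is a standard realization argument. Both it and the Julia-type estimate derived from it follow the method of Agler, McCarthy and Young [18, 19]. The proof is in Appendix A. We write $\mathbb H$ for the upper half-plane.

**Lemma 10.** *There is a holomorphic map $\Psi:\mathbb H^2\to E_{\mathbb C}$ such that every solution $(a,y,\Phi)\in\mathbb H^2\times E_{\mathbb C}$ of* (9) *has $\Phi=\Psi(a,y)$.*

*If $a$ does not vanish identically on $\Gamma$, there are also holomorphic maps $G:\mathbb H^2\to\mathbb C$ and $\varphi:\mathbb H^2\to E_{\mathbb C}$ with*
$$\operatorname{Im}G\ge\langle\varphi,(\operatorname{Im}S)\varphi\rangle,\qquad G-m_0=\langle\varphi_0,(S-S_0)\varphi\rangle.\tag{10}$$
*Here the subscript $0$ refers to any point of $\Gamma$ with $a_0\ne0$, and $m_0=y_0/a_0$, $\varphi_0=\Phi_0/a_0$.*

Now fix $p,q$ such that the base point lies on the open subarc $\Gamma_{pq}$ between $\nabla h(q)$ and $\nabla h(p)$.

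**Proposition 11.** *The arc $\Gamma_{pq}$ has a parameter $t$, ranging over an open interval $I$ and vanishing at the base point, in which $x$ and $\Phi$ are real analytic, $a$ and $y$ have positive derivatives, and*
$$x-t\,\frac{dx}{dt}=B(\Phi,\Phi).\tag{11}$$

*Proof.* Each point of $\Gamma_{pq}$ equals $\nabla h(q+rp)$ for some $r>0$, so it is the unique maximizer of $ra-y$. For two different points this gives
$$r(a-a')>y-y'>r'(a-a').$$
Hence $a$ is injective on $\Gamma_{pq}$, and $y=\gamma(a)$ with $\gamma$ increasing and strictly convex.

Moreover, $a$ is a $C^1$ coordinate. Indeed, suppose $p\cdot v(x)=0$ at some $x\ne0$. Then also $q\cdot v(x)=0$, and so $a\ge0\ge y$. This is impossible, since $a$ and $y$ are non-zero and have the same sign. A second base point again covers $x=0$. In particular, $\gamma'(a)=r$.

*A Julia inequality.* At a point with $a_0\neq0$ and slope $r$, tangency of $v$ gives
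$$\langle\varphi_0,(D_q+rD_p)\varphi_0\rangle=\kappa:=\frac{r-m_0}{a_0}.$$
Apply the Cauchy–Schwarz inequality to (10). We have $\operatorname{Im}G>0$, since otherwise $G=m_0$ for all $a_0$, and we obtain
$$\frac{|G-m_0|^2}{\operatorname{Im}G}\le\kappa\max\left\{\frac{|a-a_0|^2}{\operatorname{Im}a},\ \frac{|y-y_0|^2}{r\operatorname{Im}y}\right\}.\tag{12}$$

*Analyticity of $\gamma$.* Let $a=a_0+\mathrm i\eta$, with $a_0>0$ in a compact subinterval and $\eta>0$. Consider the closed disc
$$\mathcal D=\{m:|m-m_0|^2\le R\eta\operatorname{Im}m\}.$$
For small $\eta$ we have $\operatorname{Re}m\ge m_0/2$ on $\mathcal D$. Then $y=am$ lies in $\mathbb H$, and
$$\frac{|y-y_0|^2}{\operatorname{Im}y}=\frac{|a(m-m_0)+\mathrm i\eta m_0|^2}{a_0\operatorname{Im}m+\eta\operatorname{Re}m}\le\frac{|a|^2}{a_0}R\eta+2\eta m_0.$$
The number $\kappa a_0/r=1-m_0/r$ is uniformly smaller than $1$. For large $R$ and then small $\eta$, inequality (12) thus shows that $m\mapsto G(a,am)$ maps $\mathcal D$ into its interior.

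By Rouché's theorem this map has a unique fixed point $m(a)\in\mathcal D$, which is simple. It is therefore holomorphic in $a$, and $m(a)=m_0+O(\eta)$. By Schwarz reflection, $\gamma(a)=a\,m(a)$ is analytic for $a>0$. The base point was arbitrary, so $\gamma$ is analytic on its whole interval. The identity theorem then gives $G(a,\gamma(a))=\gamma(a)/a$ in an upper neighborhood of that interval.

*Analyticity of $\Phi$.* By the first relation in (10), $\varphi(a,\gamma(a))$ is locally bounded up to the real axis. Put $S'=D_q+rD_p$ and let $a=a_0+\mathrm i\eta$ tend to $a_0\ne0$. The derivative of $\gamma(a)/a$ at $a_0$ is $\kappa$. Dividing (10) by $\eta$, we find
$$\limsup\,\langle\varphi,S'\varphi\rangle\le\kappa,\qquad\langle\varphi_0,S'\varphi\rangle\to\kappa=\langle\varphi_0,S'\varphi_0\rangle.$$
Hence $\varphi\to\varphi_0$. These boundary values are real, so $\varphi$ extends analytically by reflection. Thus $\Phi=a\varphi$ is analytic.

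*The parameter.* We have $v=b(a)\,dx/da$, where $b(a)=a-a^2\,p\cdot B(\varphi,\varphi)$. The function $b$ is analytic and vanishes only at $0$. So $dt/t=da/b(a)$ defines an increasing analytic parameter $t=a+O(a^2)$, and (11) holds. Finally, $x/t$ is continuous, and its derivative $-B(\Phi,\Phi)/t^2$ is analytic. Hence $x$ is analytic. ∎

## IV. Operator Concave Parametrization

### A. Analytic Continuation

Fix a basis $p_1,\dots,p_k\in\mathcal K$ of $\mathbb R^k$ whose convex cone contains $p$ and $q$. In this section we write $x_\mu=p_\mu\cdot x$ and $U_\mu=\operatorname{Im}x_\mu$. We call $x\in\mathbb C^k$ *mixed* if $U_\mu>0>U_\nu$ for some $\mu,\nu$.

By Proposition 11, $x(t)$ is mixed for $t$ in a thin upper neighborhood $N$ of $I$. We use the variable $\zeta=\log t=\xi+\mathrm i\eta$. Let $\Sigma$ be the Riemann surface of all germs of $(x,\Phi)$, as functions of $\zeta$, that are reached from $N$ along paths on which $x$ stays mixed.

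Extend $B$ complex bilinearly, and let a prime denote $d/d\zeta$. Relations (7), (9) and (11) persist under continuation. Applying (7) to a point and its complex conjugate, we obtain a smooth real function $\lambda$ on $\Sigma$ with
$$x-x'=B(\Phi,\Phi),\qquad\operatorname{Re}x+\lambda\operatorname{Im}x=B(\Phi,\overline\Phi)\ge0.\tag{13}$$
With $\Phi=\Phi_1+\mathrm i\Phi_2$, these give
$$\operatorname{Re}x'=-\lambda\operatorname{Im}x+2B(\Phi_2,\Phi_2),\qquad\operatorname{Im}x'=\operatorname{Im}x-2B(\Phi_1,\Phi_2).\tag{14}$$

**Lemma 12.** *The following hold on $\Sigma$.*

1. *For a constant $c$, we have $\|\Phi\|^2\le c|x|$ and $|x'|\le c|x|$.*
2. *Each $x_\mu$ omits $(-\infty,0]$.*
3. *On vertical segments, $U_\mu>0$ propagates upwards and $U_\nu<0$ propagates downwards. Where both hold, $-U_\nu/U_\mu$ is non-increasing in $\eta$.*
4. *If $x$ tends to a mixed vector along a sequence in $\Sigma$, then the late terms of the sequence are centers of discs in $\Sigma$ of a fixed radius.*

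*Proof.* For 1, pair the second relation in (13) with a convex combination of the $p_\mu$ that annihilates $\operatorname{Im}x$. These combinations range over a compact subset of $\mathcal K$, which bounds $\Phi$. The first relation then bounds $x'$.

For 2, relation (13) excludes negative values. The function $x_\mu$ is not constant, since otherwise (11) would give $\Phi=0$ and $\Gamma_{pq}$ would be a segment. So $x_\mu$ is open and also omits $0$.

For 3, note that $\partial_\eta U_\mu=\operatorname{Re}x'_\mu$. By (14), each function $U_\mu\exp(\int\lambda\,d\eta)$ is non-decreasing.

For 4, suppose that $U_\mu>0>U_\nu$ in the limit, and apply Lemma 10 to the pair $p_\mu,p_\nu$. Near the late terms we have $\Phi=\Psi(x_\mu,-x_\nu)$. So $x$ solves the autonomous holomorphic differential equation $x'=x-B(\Psi,\Psi)$ on the open set $\{U_\mu>0>U_\nu\}$. The claim follows from local existence and uniqueness. ∎

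Let $V_\mu=\operatorname{Im}\sqrt{x_\mu}$, with the principal root. On $\Sigma$ it has the sign of $U_\mu$. At the boundary it also records from which side a negative value of $x_\mu$ is approached.

By Lemma 12(1), $x$ is Lipschitz on every bounded segment or open rectangle in $\Sigma$. Hence the $\sqrt{x_\mu}$ are Hölder continuous there, and all these functions extend continuously to the closure.

**Lemma 13.** *Consider an open, axis-parallel rectangle in $\Sigma$. Let $\zeta_1$ lie below $\zeta_2$ on one of its vertical sides, with $V_\mu(\zeta_1)>0>V_\nu(\zeta_2)$. Then $\Sigma$ extends across the open segment between $\zeta_1$ and $\zeta_2$.*

*Proof.* By Lemma 12(3), we have $U_\mu>0>U_\nu$ on a thinner rectangle along the segment. By Lemma 12(4), it suffices to show that these inequalities remain strict at each point $\zeta$ of the open segment.

Suppose first that $U_\mu(\zeta)=U_\nu(\zeta)=0$. The Lipschitz functions $x_\mu$ and $-x_\nu$ map a half-disc at $\zeta$ into $\mathbb H$. By the Julia–Carathéodory theorem [20], their derivatives have finite non-zero limits along the normal. The normal is horizontal, so these limits are purely imaginary.

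Pair the first relation in (14) with the convex combination of $p_\mu$ and $p_\nu$ that annihilates $\operatorname{Im}x$. This shows that $\Phi_2\to0$ along the normal. The second relation then gives $\operatorname{Im}x'_\mu\to0$, a contradiction.

Suppose next that $U_\nu(\zeta)=0<U_\mu(\zeta)$. Monotonicity of the ratio gives $U_\nu=0$ on the segment above $\zeta$. By the first case, $U_\mu>0$ there. So $\lambda$ is locally bounded near this part of the segment, and (13) gives $x_\nu\ge0$ on it. Hence $V_\nu(\zeta_2)=0$, a contradiction. The remaining case is symmetric. ∎

**Proposition 14.** *The coordinate $\zeta$ maps $\Sigma$ injectively onto a domain $\Omega\subset\mathbb C$ whose vertical sections are intervals.*

*Proof.* Let $\mathcal T$ be the space of maximal vertical segments in $\Sigma$. It is connected, and $\xi:\mathcal T\to\mathbb R$ is a local homeomorphism. It suffices to show that $\mathcal T$ is Hausdorff, because $\xi$ is then injective.

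Take two distinct segments with the same $\xi$, and points $z_1,z_2$ on them with $z_1$ lower than $z_2$. For some $\mu,\nu$ and all real $\delta$ in a small interval around $0$, we have $U_\mu(z_1+\delta)>0>U_\nu(z_2+\delta)$. The set of $\delta$ for which these two points lie on one vertical segment is open. By Lemma 13, none of its components has an endpoint inside the interval. It does not contain $0$, so it is empty. This separates the two segments in $\mathcal T$. ∎

In particular, $\Omega$ is simply connected. For very negative $\xi$, its section is $0<\eta<\pi$, because $x$ is real at both ends.

### B. Boundary Behavior and Uniformization

Consider a path in $\Omega$ that tends to a point $\zeta_0\in\partial\Omega$, and along which all $\sqrt{x_\mu}$ have finite limits. We call it a *lower path* if some $V_\nu$ has a negative limit, and an *upper path* if some $V_\mu$ has a positive limit.

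**Lemma 15.** *The downward vertical ray from the end of a lower path misses $\Omega$, and so does the upward ray from the end of an upper path. If the two ends are distinct, the two rays are disjoint.*

*Proof.* Let a lower path end at $\zeta_0$, and suppose that $\zeta_1\in\Omega$ lies vertically below $\zeta_0$. We first show that $[\zeta_1,\zeta_0)\subset\Omega$, and that the $\sqrt{x_\mu}$ have the same limits along this segment as along the path.

This is clear if the path meets the vertical line through $\zeta_0$ arbitrarily late. Otherwise the path eventually stays on one side of that line. By Proposition 14, $\Omega$ then contains a rectangle with side $[\zeta_1,\zeta_0-\mathrm i\varepsilon]$, for every small $\varepsilon>0$. Joining its top edge vertically to the path shows that the values of $\sqrt{x_\mu}$ at $\zeta_0-\mathrm i\varepsilon$ differ from the limits by $O(\sqrt\varepsilon)$. Lemma 13 now gives the claim.

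Choose $\mu$ with $U_\mu(\zeta_1)>0$, and $\nu$ such that $V_\nu$ has a negative limit. Then $U_\mu>0>U_\nu$ on the segment. By Lemma 12(4), the limit of $x$ at $\zeta_0$ is not mixed. Since $-U_\nu/U_\mu$ is bounded, this forces $U_\nu\to0$. So $x_\nu$ tends to a negative number, and (13) gives $\lambda\to-\infty$.

By (14), $U_\mu$ is then eventually increasing. Hence $\operatorname{Re}x_\mu+\lambda U_\mu\to-\infty$, which contradicts (13). The statement for upper paths is symmetric.

If the two rays meet, then the end of the upper path lies vertically below the end of the lower path. The line through them misses $\Omega$, so both paths approach it from the left. As above, $\Omega$ contains rectangles between the paths to which Lemma 13 applies. Then $\Omega$ meets the line, a contradiction. ∎

**Proposition 16.** *The arc $\Gamma_{pq}$ has an analytic parameter $s$ in which all the functions $p_\mu\cdot x$ are operator concave.*

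*Proof.* Let $\tau$ be a Riemann map from the unit disc onto $\Omega$. As $t\in N$ approaches $I$, the point $\log t$ leaves every compact subset of $\Omega$. By reflection, $\tau^{-1}(\log t)$ extends analytically across $I$ and maps it diffeomorphically onto an open arc $J$ of the circle. Let $u_0$ be the image of $t=0$.

We recall three facts [20]. The map $\tau$ has finite radial limits almost everywhere. It takes any given boundary value only on a null set. Each $\sqrt{x_\mu}\circ\tau$ has positive real part, and hence finite non-zero radial limits almost everywhere.

Let $A_-$ and $A_+$ be the sets of boundary points whose radii are mapped to lower and upper paths, respectively. At each $t\in I\setminus\{0\}$ some $x_\mu$ is negative, since $p\cdot x$ or $q\cdot x$ is. By Lemma 15, the part $t>0$ of $J$ lies in $A_-$, and the part $t<0$ lies in $A_+$.

Take $u_\pm\in A_\pm$ with different radial limits of $\tau$. The images of their radii and the two vertical rays form a Jordan curve through $\infty$. Traverse it from bottom to top. The image of the radius to $u_0$ lies on its left, since it tends to $\xi=-\infty$. Hence $u_0,u_-,u_+$ are in counterclockwise order.

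Let $u_\infty$ be the supremum of $A_-$ in the counterclockwise order starting at $u_0$. Then $u_\infty\notin J$, and almost every point of $A_+$ comes after $u_\infty$.

Map the disc onto $\mathbb H$, with coordinate $s$, so that $u_0\mapsto0$ and $u_\infty\mapsto\infty$. Then $J$ becomes a real interval containing $0$. Almost everywhere, the bounded harmonic function $\arg x_\mu$ has boundary values in $[-\pi,0]$ on the positive axis and in $[0,\pi]$ on the negative axis. Therefore
$$-\pi\le\arg x_\mu(s)-\arg s\le0\qquad\text{on }\mathbb H.$$

So $-x_\mu(s)/s$ has non-negative imaginary part on $\mathbb H$, and it is real analytic on $J$. Its Nevanlinna representation gives
$$x_\mu(s)=c_\mu s-\int\frac{s^2}{1-zs}\,d\pi_\mu(z),$$
where $\pi_\mu$ is a positive measure on those real $z$ with $zs<1$ throughout $J$. Such a function is operator concave on $J$ [21]. ∎

*Proof of Theorem 2.* Sufficiency is Lemma 1, linear functions have the form (a), and part 1 is Proposition 5. It remains to prove part 2.

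Choose arcs $\Gamma_{p^{(n)}q^{(n)}}$ that contain the base point and increase to $\Gamma$ without its endpoints. Apply Proposition 16 with the basis obtained by adding $\varepsilon_n(1,\dots,1)$ to each standard basis vector. Here $\vareps_n$ decreases to $0$ so quickly that the $n$-th cone contains $p^{(n)}$ and $q^{(n)}$. We obtain increasing parameters $s_n$, which we normalize to have value $0$ and a common derivative at the base point.

Fix one of the arcs, with its functions $a$ and $y=\gamma(a)$. For large $n$, the function $a$ is concave in $s_n$ and $y$ is convex in $s_n$. Hence $ds_n/da$ lies between $c$ and $c\,\gamma'(a)/\gamma'(0)$, where $c>0$ is its value at $a=0$.

The $s_n$ are thus uniformly bi-Lipschitz on compact subarcs. A subsequence converges to a parameter $s$, and the inverses converge locally uniformly to a parametrization $g$. Operator concavity is preserved under such limits, so every $g_\theta$ is operator concave. The image of $g$ is dense in $\Gamma$, so $h(p)=\sup_sp\cdot g(s)$. ∎

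## V. Exploiting the Classification

### A. Problems that Require General Measurements

Call an action *essential* if it is the unique maximizer for some $p\in\mathcal K$.

**Proposition 17.** *In each of the following cases there is a model with $Q^{\mathbb P}<Q^{\mathbb M}$.*

1. *There are finitely many actions, and at least three are essential.*
2. *The function $h$ is $C^2$ near a point at which its Hessian has rank at least two.*
3. *A parameter $\theta\in\{-1,0,1\}$ is estimated by $t\in\mathbb R$ with loss $|t-\theta|^r$, where $r>1$ and $r\ne2$.*

*Proof.* In case 1, $h$ is not differentiable, and $\Gamma$ is neither a segment nor an ellipse. In case 2, the gradients of $h$ contain a surface, whereas Theorem 2 confines them to a curve.

In case 3, $h$ is differentiable. If it were projective, all three losses would be operator convex in a parameter $s$, with $t(s)$ increasing and $t(0)=0$. Then $(1+t(s))^r$ would be analytic with positive derivative, and we could normalize $t'(0)=1$. The operator convex functions $|t(\varepsilon s)/\varepsilon|^r$ would converge to $|s|^r$ on $\mathbb R$. But operator convex functions on $\mathbb R$ are polynomials of degree at most two. ∎

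Case 2 includes the mutual information with three or more input letters, for which POVMs are known to help [22]. It also includes every multivariate Rényi quantity $h(p)=-\prod_\theta p_\theta^{\alpha_\theta}$, where $\alpha$ is a probability vector with at least three non-zero entries. A further example is mean square estimation of a vector parameter with three non-collinear values. Case 3 shows that Personick's theorem singles out the square among the power losses with $r>1$.

### B. Measured $f$-Divergences

For convex $f:(0,\infty)\to\mathbb R$, the choice $h(p)=p_2f(p_1/p_2)$ gives the measured $f$-divergence. Here, as in [3], the second argument need not be normalized.

There is no ellipse for $k=2$. So projective measurements always suffice if and only if
$$f(r)=\sup_{s\in J}\ \big(r\,g_1(s)+g_2(s)\big)$$
with $g_1$ and $g_2$ operator concave.

For example, this fails whenever $f(0^+)=\infty$ and $f(r)/r\to\infty$ as $r\to\infty$. Both $g_1$ and $g_2$ would have to be unbounded above, at opposite ends of $J$. Then $J=\mathbb R$, both functions would be affine, and $f$ could not be finite. In particular, projective measurements do not suffice for the symmetrized relative entropy, although they suffice for each of its two terms.

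### C. Minimal Matrix Convex Sets

For compact convex $K\subset\mathbb R^m$, let $\mathcal W_d^{\min}(K)$ be the set of tuples $\sum_jx_jM_j$, with $x_j\in K$ and $\{M_j\}$ a POVM on $\mathbb C^d$ [23].

**Proposition 18.** *The extreme points of $\mathcal W_d^{\min}(K)$ are commuting tuples for every $d$ if and only if $K$ is a point, a segment, or a filled ellipse.*

*Proof.* Embed $K$ in the hyperplane $\sum_\theta x_\theta=0$ of $\mathbb R^{m+1}$, and let $h$ be its value function. Then $\Gamma=\partial h(1,\dots,1)=K$. If all extreme points commute, then $h$ is projective, and Proposition 5 applies unless $K$ is a point. Conversely, Hermitian matrices and extreme contractions are normal. ∎

## VI. Conclusion

We determined all decision problems with finitely many hypotheses and finite value for which projective measurements are optimal on every finite-dimensional model. Apart from the ellipse, they are the problems that admit the concave variational expression (2). The method of [3] therefore covers every case but one, provided that the actions are parametrized suitably.

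Three questions remain open. First, when $h$ is not projective, our proof gives no general bound on the dimension of a model with a strict gap. Second, the parameter $s$ is obtained from Riemann maps and a compactness argument, and an effective procedure for computing it would be useful. Third, it would be interesting to extend the classification to a continuum of hypotheses, where symmetries of the loss function should restrict the possible curves further.

## Appendix A: Proof of Lemma 10

Write $W=(W_{ij})$ in block form with respect to $E_{\mathbb C}\oplus\mathbb C$. For $(a,y)\in\mathbb H^2$, the operator $S$ acts on each $E_\theta$ as a scalar in $\mathbb H$. So $K=(S-\mathrm i)(S+\mathrm i)^{-1}$ is a strict contraction. Put
$$\psi=(S+\mathrm i)^{-1}(1-W_{11}K)^{-1}W_{12}.$$
The first row of (9) is equivalent to $\Phi=-(y+\mathrm ia)\psi$. This defines $\Psi$.

By construction,
$$W\big((S-\mathrm i)\psi,\ 1\big)=\big((S+\mathrm i)\psi,\ f\big)$$
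for a holomorphic scalar function $f$. Since $W$ is a contraction, $|f|^2\le1-4\langle\psi,(\operatorname{Im}S)\psi\rangle$.

If $f=1$ at some point, then $\psi=0$ there, and $W$ fixes $(0,1)$. So does $W^*$, and (9) gives $a=0$ on all of $\Gamma$. This case is excluded, so we may define
$$G=\mathrm i\,\frac{1+f}{1-f},\qquad\varphi=-(G+\mathrm i)\psi.$$
The vectors $u=(\varphi,1)$ and $w=(S\varphi,-G)$ then satisfy (9). The inequality $\|w+\mathrm iu\|\le\|w-\mathrm iu\|$ is the first relation in (10).

A contraction preserves inner products with any vector whose norm it preserves. Apply this to $w_0-\mathrm iu_0$, formed from a point of $\Gamma$. We obtain $\langle u_0,w\rangle=\langle w_0,u\rangle$, that is,
$$\langle\Phi_0,S\varphi\rangle-a_0G=\langle S_0\Phi_0,\varphi\rangle-y_0.$$
This is the second relation in (10). ∎
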